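# Less Effort Towards Diverse Knapsack

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Diverse Knapsack, a set of items is chosen within a budget, and every voter is scored by the chosen item that she values most. Gupta, Jain, and Seetharaman used fast polynomial multiplication to solve the problem in $O(2^n\,\mathrm{poly}(\bar u,b,n,m))$ time for non-negative integer costs and utilities. Here $n$ is the number of voters, $m$ the number of items, $b$ the budget, and $\bar u$ the sum of the voters' highest utilities. We give a short proof of this theorem in which the algorithm is a single breadth-first search. The same construction finds an optimal solution with $O(2^n m(n+m)(1+\min\{\bar u,b\}))$ arithmetic operations, which also improves their two $4^n$ bounds.

## 1 Introduction

Many collective decisions are knapsack problems in which the people concerned disagree about the value of the items. In participatory budgeting, for example, residents rate projects, and the city can pay for only some of them. The *diverse* rule of Fluschnik et al. [3] seeks an outcome that has something for everyone: each voter counts only her favourite among the funded projects. The computational problem is the following, where $\mathbb N$ includes $0$.

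> **Diverse Knapsack**
>
> **Input:** Items $\mathscr P=\{p_1,\dots,p_m\}$ with costs $c:\mathscr P\to\mathbb N$, a set $\mathscr V$ of $n$ voters with utilities $\mathtt{util}_v:\mathscr P\to\mathbb N$, and numbers $b,u_{\rm tgt}\in\mathbb N$.
>
> **Question:** Is there a bundle $Z\subseteq\mathscr P$ with
> $$c(Z):=\sum_{p\in Z}c(p)\le b\qquad\text{and}\qquad \mathtt{sat}(Z):=\sum_{v\in\mathscr V}\max_{p\in Z}\mathtt{util}_v(p)\ge u_{\rm tgt}\,?$$

We set $\mathtt{sat}(\emptyset)=0$ and $\bar u=\mathtt{sat}(\mathscr P)$. No bundle has satisfaction above $\bar u$.

**Background.** Fluschnik et al. [3] solved the problem by running a dynamic program for each of the $n!$ orders of the voters. Gupta, Jain, and Seetharaman [6] lowered the factor $n!$ to $4^n$ through an auxiliary covering problem. They then reached the factor $2^n$, at the price of a polynomial dependence on both $\bar u$ and $b$ [6, Theorem 5]. We take this to be their main theorem, and it is the result that we reprove.

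Their proof adapts the algorithm of Gupta, Jain, Saurabh, and Talmon [5] for the Chamberlin–Courant rule. It encodes sets of voters as exponents in a four-index family of polynomials and detects disjointness through a lemma on Hamming weights. Correctness takes two inductions, and the running time rests on multiplying polynomials of degree $2^n$ in near-linear time. For the closely related problem $k$-Median Facility Location, Fomin et al. [4] reach the factor $2^n$ with another algebraic tool, fast subset convolution.

**Our contributions.** We show that the theorem needs neither tool. We describe a graph with two kinds of arcs, one that buys an item and one that serves a single voter. Bundles translate directly into paths and back (Lemma 1), so breadth-first search decides the problem (Theorem 1). The same lemma gives a bound that depends only on the smaller of $\bar u$ and $b$ (Theorem 2). Thus one construction implies all the earlier bounds in Table 1.

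| Running time | Method | Ref. |
|---|---|---|
| $O(n!\,\mathrm{poly}(\bar u,n,m))$ | enumeration of voter orders | [3, Thm. 5] |
| $O(4^n\,\mathrm{poly}(\bar u,n,m))$ | reduction to Knapsack Cover | [6, Thm. 4] |
| $O(4^n\,\mathrm{poly}(b,n,m))$ | reduction to Knapsack Cover | [6, Cor. 4] |
| $O(2^n\,\mathrm{poly}(\bar u,b,n,m))$ | fast polynomial multiplication | [6, Thm. 5] |
| $O(2^n\,\mathrm{poly}(\bar u,b,n,m))$ | breadth-first search | Thm. 1 |
| $O(2^n m(n+m)(1+\min\{\bar u,b\}))$ | optimal paths in an acyclic graph | Thm. 2 |

*Table 1. Algorithms for Diverse Knapsack, with arithmetic operations counted as single steps.*

The ingredients are not new. Listing the voters so that each item serves a consecutive block is due to Fluschnik et al. [3, Observation 1]. Remembering a set and a current position in place of an order is the idea of Bellman [1] and Held and Karp [7]. Paying for a facility once and then adding its clients one at a time is folklore in programming contests. We recall it from the usual solution of the task *The Prices* [9], which minimizes the sum of opening and service costs and has no budget. Recording the amount of a resource used so far is the classical approach to knapsack and to constrained shortest paths [8]. Our contribution is the observation that these devices suffice to prove and strengthen the theorem of [6].

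**Preliminaries.** We write $[i,j]=\{i,i+1,\dots,j\}$. As in [6], we assume that no item costs more than $b$. We also assume $n,m\ge1$, since otherwise every bundle has satisfaction $0$. Given a non-empty bundle, we fix for each voter one item in it that she values most, and call it her *representative*.

We count additions, comparisons, and table accesses as single steps. All numbers and addresses below have $O(n+\log(m+\bar u+b))$ bits, so counting bit operations multiplies the bounds only by a polynomial in this quantity.

## 2 Algorithms for Diverse Knapsack

**An $O(2^n\,\mathrm{poly}(\bar u,b,n,m))$ algorithm.** Our first goal is Theorem 5 of [6].

**Theorem 1.** *Diverse Knapsack admits an algorithm with running time $O(2^n\,\mathrm{poly}(\bar u,b,n,m))$.*

The idea is to avoid choosing, in one step, the whole group of voters that an item represents. There are exponentially many such groups, and the polynomials in [6] serve to combine them quickly. However, the cost of an item does not depend on its group, and the utility of the group is a sum over its members. We can therefore pay for the item first and then serve its voters one by one.

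Define a directed graph $G$ whose vertices are the pairs $(Y,j)$ with $Y\subseteq\mathscr V$ and $j\in[0,m]$. Here $Y$ is the set of voters served so far, and $p_j$ is the item bought last; $j=0$ means that nothing has been bought. The arcs, with their costs and profits, are as follows.

| Move | Arc | Condition | Cost | Profit |
|---|---|---|---|---|
| *buy* $p_j$ | $(Y,i)\to(Y,j)$ | $i<j$ | $c(p_j)$ | $0$ |
| *serve* $v$ with $p_j$ | $(Y,j)\to(Y\cup\{v\},j)$ | $v\notin Y,\ j\ge1$ | $0$ | $\mathtt{util}_v(p_j)$ |

A *route* is a directed path, possibly without arcs, that starts at $s=(\emptyset,0)$. Its cost and profit are the sums over its arcs.

**Lemma 1.**

*(a) For every bundle $Z$, some route has cost $c(Z)$ and profit $\mathtt{sat}(Z)$.*

*(b) If $Z$ is the set of items bought on a route, then the route has cost $c(Z)$ and profit at most $\mathtt{sat}(Z)\le\bar u$.*

*Proof.* (a) Buy the items of $Z$ in increasing order of index. Right after each purchase, serve the voters whom that item represents. This route has cost $c(Z)$ and profit $\mathtt{sat}(Z)$. (For $Z=\emptyset$, it has no arcs.)

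(b) Neither $j$ nor $Y$ ever decreases, so each item is bought at most once and each voter is served at most once. In particular, the cost is $c(Z)$. A voter $v$ can only be served with the item bought last, which lies in $Z$. Hence she contributes either $0$ or $\mathtt{util}_v(p)$ for one $p\in Z$. Summing over the voters bounds the profit by $\mathtt{sat}(Z)$. ∎

*Proof of Theorem 1.* By Lemma 1, we have a yes-instance if and only if some route has cost at most $b$ and profit between $u_{\rm tgt}$ and $\bar u$.

To find such a route, attach two counters to the vertices. Let $H$ be the graph on the triples $(x,\alpha,\beta)$, where $x$ is a vertex of $G$, $\alpha\in[0,\bar u]$, and $\beta\in[0,b]$. Each arc $e:x\to y$ of $G$ gives the arcs
$$(x,\alpha,\beta)\ \to\ \bigl(y,\ \alpha+\mathtt{profit}(e),\ \beta+\mathtt{cost}(e)\bigr)$$
for which both ends are vertices of $H$. Costs and profits are non-negative, so the running totals along a route never exceed its final totals. Hence a vertex $(x,\alpha,\beta)$ of $H$ is reachable from $(s,0,0)$ exactly when some route ends at $x$ with profit $\alpha$ and cost $\beta$.

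Run breadth-first search from $(s,0,0)$, and answer "YES" if and only if it reaches a triple with $\alpha\ge u_{\rm tgt}$. The graph $H$ has $2^n(m+1)(\bar u+1)(b+1)$ vertices, each with at most $n+m$ outgoing arcs. The search takes time linear in this size. ∎

**An $O(2^n m(n+m)(1+\min\{\bar u,b\}))$ algorithm.** Only one of the two counters has to be stored in the vertices. The other can serve as the weight of a path.

**Theorem 2.** *Given an instance of Diverse Knapsack, a bundle of maximum satisfaction among those of cost at most $b$ can be found with $O(2^n m(n+m)(1+\min\{\bar u,b\}))$ arithmetic operations.*

*Proof.* By Lemma 1, it suffices to find a route of maximum profit among those of cost at most $b$, and to output the items that it buys.

If $b\le\bar u$, build $H$ with only the counter $\beta$, and weight each arc by its profit. The paths from $(s,0)$ correspond to the routes of cost at most $b$. We take a heaviest such path.

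If $\bar u<b$, build $H$ with only the counter $\alpha$, and weight each arc by its cost. By Lemma 1(b), the paths from $(s,0)$ now correspond to all routes. Among the vertices $(x,\alpha)$ at distance at most $b$ from $(s,0)$, we choose one with the largest $\alpha$ and take a lightest path to it.

In both cases the graph has $2^n(m+1)(1+\min\{\bar u,b\})$ vertices and out-degree at most $n+m$. It is acyclic, because $|Y|+j$ strictly increases along every arc. In an acyclic graph, lightest or heaviest paths from one source to all reachable vertices are found in linear time by relaxing the arcs in topological order [2, Section 24.2]. This gives the stated bound. ∎

## 3 Conclusion

Serving the voters one at a time turns Diverse Knapsack into a path problem on a graph with $2^n(m+1)$ vertices. This gives an elementary proof of the $2^n$ theorem of Gupta, Jain, and Seetharaman. It also shows that the factor $2^n$ is attainable as soon as either the budget or the utilities are encoded in unary.

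We have not revisited the other results of [6], such as those on the Median and Best rules. Our algorithms use exponential space. We leave open whether the running time of Theorem 2 can be matched, up to polynomial factors, in space polynomial in the input size and $\min\{\bar u,b\}$.
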